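# Uniform-PAC Guarantees at the Price of Regret: General Model Classes, Bellman Eluder Dimension and Bilinear Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform-PAC algorithm plays a bounded number of $\epsilon$-suboptimal policies over an infinite run, for every $\epsilon$ at once. In reinforcement learning (RL), such guarantees are known under tabular, linear or eluder-dimension assumptions. We show that this structure is unnecessary. For any model class with a fixed initial state, any algorithm with regret $\tilde O(\sqrt{CK})$ can be converted into a uniform-PAC algorithm with randomized policies and sample complexity $\tilde O((C+d_K)/\epsilon^2)$, where $d_K$ measures the metric entropy of the expected returns. Regret and uniform-PAC therefore have the same minimax rates, up to this additive term and logarithms. For optimistic algorithms, the conversion also allows adversarial initial states. We then answer the two questions left open by Wu, He and Gu (2023). Classes of low Bellman eluder dimension and on-policy bilinear classes admit $\epsilon^{-2}$ uniform-PAC bounds with deterministic policies. For general bilinear classes, the optimal exponent is $3$ and randomization is necessary.

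## 1 Introduction

The theory of RL with function approximation identifies many problems in which an agent can achieve small regret. These include problems of low eluder dimension (Russo and Van Roy, 2013), low Bellman eluder (BE) dimension (Jin et al., 2021), bilinear structure (Du et al., 2021) and small decision-estimation coefficient (Foster et al., 2021). A regret bound, however, lets the agent return to very bad policies forever. The uniform-PAC criterion of Dann et al. (2017) rules this out, and it implies both regret and PAC bounds.

Much less is known about this stronger criterion. Wu et al. (2023) achieved it for model classes of bounded eluder dimension, by sorting samples into levels according to the width of a confidence set. They left the BE dimension and bilinear classes open, because the analogue of the width in those settings is an expectation that the agent cannot observe. Behind these questions lies a more basic one: *is uniform-PAC learning harder than regret minimization?*

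Our contributions are as follows.

- **General model classes.** With a fixed initial state, we convert any regret bound into a uniform-PAC bound of the same order, plus an entropy term (Theorem 4.4). No structural assumption is needed. With adversarial initial states, the same holds for optimistic algorithms, and optimism over confidence sets needs no randomization (Theorem 4.3).
- **BE dimension.** Under Bellman completeness, we prove a uniform-PAC bound that matches the rate of GOLF. It uses deterministic policies and allows adversarial initial states (Theorem 5.1).
- **Bilinear classes.** Without completeness, we obtain the rate $\epsilon^{-2}$ for on-policy classes and $\epsilon^{-3}$ for general ones (Theorem 6.2).
- **Lower bounds.** The conversion fails for arbitrary algorithms under adversarial initial states (Proposition 4.5). Randomization cannot be removed in general, and the exponent $3$ cannot be improved (Proposition 6.3).

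Table 1 compares these results with the closest earlier ones.

**Table 1.** Sample complexity for returns in $[0,1]$, omitting logarithms. Here $H$ is the horizon, $d_E$ the eluder dimension, $d$ the BE dimension or bilinear rank, and $L$ the metric entropy of the hypothesis class. Discrepancies are bounded by a constant.

| Setting | Result | Sample complexity | Uniform-PAC |
|---|---|---|---|
| Bandits, bounded eluder dimension | Wu et al. (2023) | $d_Kd_E/\epsilon^2$ | Yes |
| Any model class with regret $\sqrt{CK}$ | **Theorem 4.4** | $(C+d_K)/\epsilon^2$ | Yes, randomized |
| BE dimension, completeness | GOLF (Jin et al., 2021) | $H^2dL/\epsilon^2$ | No |
| BE dimension, completeness | **Theorem 5.1** | $H^2dL/\epsilon^2$ | Yes |
| BE dimension, no completeness | OLIVE (Jin et al., 2021) | $H^3d^2L/\epsilon^2$ | No |
| On-policy bilinear | **Theorem 6.2** | $H^3d^2L/\epsilon^2$ | Yes |
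| General bilinear | **Theorem 6.2** | $H^4d^2L/\epsilon^3$ | Yes, randomized |

## 2 Related Work

### 2.1 Uniform-PAC Guarantees

Dann et al. (2017) treated tabular Markov decision processes (MDPs). They also showed that a given no-regret algorithm need not be uniform-PAC. Our equivalence concerns problems rather than individual algorithms. He et al. (2021) used a multi-level partition for linear bandits and linear MDPs, and Wu et al. (2023) extended it to bounded eluder dimension. Liu et al. (2024) obtained stronger last-iterate guarantees for finite-armed bandits, linear bandits and tabular MDPs. Steier (2026) surveys the area.

### 2.2 RL with General Function Approximation

Our model-free algorithms build on OLIVE (Jiang et al., 2017), GOLF (Jin et al., 2021) and BiLin-UCB (Du et al., 2021). Foster et al. (2021, 2023) bound the minimax regret of a model class from both sides using decision-estimation coefficients. Foster et al. (2020) showed that a variant of the eluder dimension is necessary for logarithmic regret under adversarial contexts, and Proposition 4.5 is in the same spirit.

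Several ingredients are borrowed. Levels come from He et al. (2021) and Wu et al. (2023), and certificates from Dann et al. (2019). Mixing with a baseline policy is used in conservative exploration (Li et al., 2023). Exploring in inverse proportion to a predicted gap goes back to Abe and Long (1999) and Foster and Rakhlin (2020). Our forecaster adapts defensive forecasting (Vovk et al., 2005). Proposition 6.3 uses the familiar device of informative but costly actions (see Amin et al., 2011).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $(u)_+=\max\{u,0\}$, and $\psi_\alpha(u)=\operatorname{sign}(u)(|u|-\alpha)_+$. Given $\delta\in(0,1)$, set
$$\epsilon_\ell=2^{-\ell},\qquad \delta_\ell=\frac{\delta}{4\ell(\ell+1)},$$
so that $\sum_{\ell\ge1}\delta_\ell=\delta/4$. The symbol $\tilde O$ hides logarithmic factors. We assume that all objects are measurable and that the maxima in our algorithms are attained.

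### 3.1 Episodic Decision Making

An unknown model $M$ belongs to a known class $\mathcal M$. In episode $k$, an adversary chooses a context $x_k$, such as an initial state or an action set. The adversary knows $M$ and the entire past, including the learner's internal state. The learner chooses a distribution $p_k$ over the policies available at $x_k$. A policy $\pi_k\sim p_k$ is run, producing an observation whose law depends only on $(M,x_k,\pi_k)$. The observation includes a return $y_k\in[0,1]$. This protocol covers bandits, MDPs and partially observed problems.

Let $J(x,\pi)=J_M(x,\pi)$ be the expected return, extended linearly to distributions over policies. Define
$$J^*(x)=\sup_\pi J(x,\pi),\qquad \Delta(x,p)=J^*(x)-J(x,p),\qquad \Delta_k=\Delta(x_k,p_k).$$
Thus $\Delta_k$ is the gap of the randomized policy $p_k$. A learner *uses deterministic policies* if every $p_k$ is a point mass. When there is a single context we omit $x$. This case includes i.i.d. initial states whose law is part of $M$.

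In Sections 5 and 6, the model is an MDP of horizon $H$ whose rewards are nonnegative and sum to at most $1$. Its optimal action-value function is $Q^*$, and its Bellman operator is
$$(\mathcal T_hg)(s,a)=\mathbb E\big[r_h+\max_{a'}g(s_{h+1},a')\mid s_h=s,\ a_h=a\big].$$

### 3.2 The Uniform-PAC Guarantee

Let $N_\epsilon=|\{k\ge1:\Delta_k>\epsilon\}|$. A learner is *uniform-PAC with bound $N(\cdot)$* if, for every model and adversary,
$$\mathbb P\big(N_\epsilon\le N(\epsilon)\text{ for all }\epsilon\in(0,1)\big)\ge1-\delta.$$
Such a bound controls regret, because for every $\epsilon\in(0,1)$,
$$\operatorname{Regret}(K):=\sum_{k\le K}\Delta_k\le\epsilon K+\int_\epsilon^1N_u\,du.\tag{1}$$

Our time-uniform estimates use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\eta$ with probability at most $\eta$. The following consequence is standard.

**Lemma 3.1.** Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. Each of the following holds for all $K$ simultaneously with probability at least $1-\eta$:
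$$\sum_{k\le K}\mu_k\le2\sum_{k\le K}X_k+2\log\frac1\eta,\qquad \sum_{k\le K}X_k\le2\sum_{k\le K}\mu_k+\log\frac1\eta.$$

*Proof.* By convexity, the conditional means of $e^{-X_k}$ and $e^{X_k}$ are at most $e^{-\mu_k/2}$ and $e^{2\mu_k}$. Apply Ville's inequality. ∎

### 3.3 Complexity Measures

For a class $\mathcal G$ of $[0,1]$-valued functions, $\mathcal N(\mathcal G,\alpha)$ is the size of a smallest $\alpha$-cover in the supremum norm. All covering numbers below are assumed finite. The *return class* of $\mathcal M$ is $\mathcal J=\{J_M:M\in\mathcal M\}$.

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ be a class of $[0,1]$-valued action-value functions, with $f_{H+1}=0$. Write $\pi_f$ for the greedy policy of $f$, and $R^f_h=\mathcal T_hf_{h+1}-f_h$ for its Bellman residual. Let $\mathcal D_h$ be the set of laws of $(s_h,a_h)$ obtained by running some $\pi_f$ from some allowed initial state.

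**Definition 3.2** (Jin et al., 2021). The BE dimension $\dim_{BE}(u)$ is the largest $n$ for which there are $h\in[H]$, $v\ge u$, $\mu_1,\dots,\mu_n\in\mathcal D_h$ and $f^1,\dots,f^n\in\mathcal F$ such that, for every $k\le n$,
$$\big|\mathbb E_{\mu_k}R_h^{f^k}\big|>v,\qquad\sum_{i<k}\big(\mathbb E_{\mu_i}R_h^{f^k}\big)^2\le v^2.$$

This is the version with the distribution family $\mathcal D_{\mathcal F}$, which Wu et al. (2023) identify as the difficult case.

## 4 Uniform-PAC Bounds for General Model Classes

### 4.1 Base Learners

The reduction accepts two kinds of input. Both need to work only for a fixed number of episodes.

**Definition 4.1.** An *$(\epsilon,\eta)$-certified learner of length $n$* holds, before its $i$-th episode, a proposal $p_i(x)$ and a real certificate $U_i(x)$ for each context $x$. For every model and adversary, with probability at least $1-\eta$:

- **(C1)** $U_i(x)\ge J^*(x)$ for all $x$ and all $i\le n$;
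- **(C2)** $\sum_{i\le n}\Delta(x_i,p_i(x_i))\le\epsilon n$;
- **(C3)** $U_i(x_i)-J(x_i,p_i(x_i))\le\epsilon$ for at least $n/2$ indices $i$.

An optimistic regret analysis typically proves (C1) and $\sum_i[U_i(x_i)-J(x_i,p_i(x_i))]\le\epsilon n/2$. These imply (C2) and (C3).

For the second kind, let $\mathcal F$ be a set of hypotheses, each with a policy $\pi_f$ and a predicted value $v_f(x)$. Suppose every model $M$ has a hypothesis $f_M$ with $v_{f_M}=J^*_M$.

**Definition 4.2.** An *$(\epsilon,\eta)$-confidence scheme of length $n$* maps its first $i-1$ episodes to a set $\mathcal C_i\subseteq\mathcal F$. Whenever an adversary picks $x_i$ and $f_i\in\mathcal C_i$, and $\pi_{f_i}$ is run, then with probability at least $1-\eta$,
$$f_M\in\bigcap_{i\le n}\mathcal C_i\qquad\text{and}\qquad\sum_{i\le n}\big(v_{f_i}(x_i)-J(x_i,\pi_{f_i})\big)_+\le\frac{\epsilon n}2.$$

### 4.2 Algorithm

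We assign levels using a forecast of the return. The forecast may be wrong, but at each accuracy it is wrong only finitely often.

Let $\mathcal G_\ell$ be a smallest $(\epsilon_\ell/8)$-cover of $\mathcal J$, extended linearly to pairs $z=(x,p)$. Give each pair $(\ell,g)$ with $g\in\mathcal G_\ell$ the initial weight $w_1(\ell,g)=1/(\ell(\ell+1)|\mathcal G_\ell|)$. The forecast $\hat J_k(z)$ is the smallest $m\in[0,1]$ satisfying
$$\sum_{\ell,g}w_k(\ell,g)\,\psi_{\epsilon_\ell/8}\big(g(z)-m\big)=0.\tag{2}$$
A root exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. After $z_k$ is run and returns $y_k$, the weights become
$$w_{k+1}(\ell,g)=w_k(\ell,g)\Big[1+\tfrac14\psi_{\epsilon_\ell/8}\big(g(z_k)-\hat J_k(z_k)\big)\big(y_k-\hat J_k(z_k)\big)\Big].\tag{3}$$

Algorithm 1 keeps one certified learner $\mathcal B_\ell$ per level. A new level starts from scratch and may propose bad policies. Its proposal is therefore diluted with that of the previous level, according to the forecast loss.

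> **Algorithm 1.** For episodes $k=1,2,\dots$:
>
> 1. Observe $x_k$. For $\ell\in[k]$, let $p^\ell$ and $U^\ell$ be the current proposal and certificate of $\mathcal B_\ell$ at $x_k$. Let $p^0$ be arbitrary and $U^0=1$. Write $\hat J(p)=\hat J_k(x_k,p)$.
> 2. Let $\ell_k$ be the least $\ell\in[k]$ with $U^\ell-\hat J(p^\ell)>2\epsilon_\ell$. If there is none, set $\ell_k=k+1$, run $p^k$, and go to step 5.
> 3. With $\ell=\ell_k$, set $q_k=\epsilon_\ell\big/\big(2\epsilon_\ell+(\hat J(p^{\ell-1})-\hat J(p^\ell))_+\big)$.
> 4. Toss a coin. With probability $q_k$, run $p^\ell$ and give the episode to $\mathcal B_\ell$. Otherwise run $p^{\ell-1}$ and give the episode to no learner. Thus $p_k=(1-q_k)p^{\ell-1}+q_kp^\ell$.
> 5. Apply (3), where $z_k$ consists of $x_k$ and the proposal that was run.

Confidence schemes over a common hypothesis set can be intersected, so they need no dilution.

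> **Algorithm 1′.** In episode $k$, let $f_k$ maximize $v_f(x_k)$ over the intersection of the current sets of all levels. Put $z_k=(x_k,\pi_{f_k})$. Let $\ell_k$ be the least $\ell$ with $v_{f_k}(x_k)-\hat J_k(z_k)>2\epsilon_\ell$, or $\infty$ if there is none. Run $\pi_{f_k}$, give the episode to level $\ell_k$ if it is finite, and apply (3).

If a level uses up its length, or a confidence set becomes empty, our algorithms continue arbitrarily. The proofs show that this happens only on the failure event.

### 4.3 Main Results

Define $L_\ell=\log\big(\ell(\ell+1)\,\mathcal N(\mathcal J,\epsilon_\ell/8)/\delta_\ell\big)$.

**Theorem 4.3.** Suppose that each level $\ell$ has an $(\epsilon_\ell,\delta_\ell)$-certified learner of length $n_\ell>256L_\ell/\epsilon_\ell^2$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon\in(0,1)$,
$$N_\epsilon\le14\sum_{\ell\le j}n_\ell,\qquad j=\lceil\log_2(3/\epsilon)\rceil.$$
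Given confidence schemes with the same parameters instead, Algorithm 1′ satisfies the same bound with deterministic policies.

With a single context, every no-regret learner can be given certificates. Let $n^*(\epsilon,\eta)$ be the least $n_0\ge1$ such that, for every $n\ge n_0$, some learner has $\operatorname{Regret}(n)\le\epsilon n$ with probability at least $1-\eta$ on every model in $\mathcal M$.

**Theorem 4.4.** Suppose there is a single context and $n^*$ is always finite. There is a learner such that, with probability at least $1-\delta$, for all $\epsilon\in(0,1)$,
$$N_\epsilon\le c\Big(j\cdot n^*\big(\epsilon/12,\ \delta_j/2\big)+\frac{L_j}{\epsilon^2}\Big),\qquad j=\lceil\log_2(3/\epsilon)\rceil,$$
where $c$ is an absolute constant.

In particular, suppose $\log\mathcal N(\mathcal J,\alpha)\le d_K\log(2/\alpha)$, and let $\kappa\ge2$ and $C\ge d_K\ge1$. Then high-probability regret $\tilde O(C^{1/\kappa}K^{1-1/\kappa})$ is achievable **if and only if** a uniform-PAC bound $\tilde O(C/\epsilon^\kappa)$ is achievable.

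**Consequences.** For bandits with bounded rewards, $\mathcal J$ is the reward class, and the least-squares sets of Russo and Van Roy (2013) form a confidence scheme. Theorem 4.3 then recovers the rate $\tilde O(d_Kd_E/\epsilon^2)$ of Wu et al. (2023).

Theorem 4.4 reaches much further. Suppose $\mathcal M$ is finite and its decision-estimation coefficient is at most $D/\gamma$ for every $\gamma>0$ and every reference model in its convex hull, where $D\ge1$. The E2D algorithm of Foster et al. (2021) has regret $O(\sqrt{DK\log(|\mathcal M|/\delta)})$. Hence $\mathcal M$ admits the uniform-PAC bound $\tilde O(D\log(|\mathcal M|/\delta)/\epsilon^2)$, whatever its eluder dimension.

**Optimality of the result.** By (1), any improvement of these rates would improve the underlying regret bound. Under adversarial contexts, a regret bound alone is insufficient.

**Proposition 4.5.** For every $d$, there is a class of $d$ two-action contextual bandits that admits regret $\sqrt K(1+\log(1/\delta))$ against any adversary, but for which every uniform-PAC bound with $\delta=1/4$ satisfies
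$$d\le2N\Big(\frac1{8n}\Big)+2,\qquad n=\lfloor N(1/5)\rfloor+1.$$

In this example, a bound $C/\epsilon^2$ requires $C=\Omega(d^{1/3})$, although the entropy is at most $\log d$.

**Computational efficiency.** Algorithm 1 accesses its base learners only as black boxes. The forecaster, like the model-free algorithms below, ranges over covers and is not efficient in general.

## 5 Uniform-PAC Bounds for Low Bellman Eluder Dimension

In model-free RL, the return class can be much larger than the value class, so Section 4 does not suffice. In this section we assume realizability, $Q^*\in\mathcal F$, and completeness, $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Initial states may be adversarial.

### 5.1 Algorithm

For an infinite class, the confidence radius of GOLF grows with time because discretization error accumulates. We use test functions that vanish wherever two cover elements are close. The radius at each scale is then constant, and the samples need no level assignment.

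Let $\mathcal G_{j,h}$ be a smallest $\epsilon_j$-cover of $\mathcal F_h$, with $\mathcal G_{j,H+1}=\{0\}$. Define
$$\Phi_{j,h}=\big\{\psi_{4\epsilon_j}\circ(g-g'):g,g'\in\mathcal G_{j,h}\big\},\qquad\beta_j=\log\big(H\max_h|\mathcal G_{j,h}|^3/\delta_j\big).$$
For episode $i$, write $z_{i,h}=(s_{i,h},a_{i,h})$ and $Y_{i,h}(g)=r_{i,h}+\max_ag(s_{i,h+1},a)$.

> **Algorithm 2.** In episode $k$, let $\mathcal C_k$ be the set of $f\in\mathcal F$ such that, for all $j\ge1$, $h\in[H]$ and $\phi\in\Phi_{j,h}$,
> $$\sum_{i<k}\Big[\phi(z_{i,h})\big(Y_{i,h}(f_{h+1})-f_h(z_{i,h})\big)-\tfrac12\phi(z_{i,h})^2\Big]\le\beta_j.\tag{4}$$
> Choose $f^k\in\mathcal C_k$ maximizing $\max_af_1(s_{k,1},a)$, and run $\pi_{f^k}$.

### 5.2 Main Results

**Theorem 5.1.** With probability at least $1-\delta$, Algorithm 2 satisfies, for all $\epsilon\in(0,1)$,
$$N_\epsilon\le\frac{424\,H^2d\,\beta_j}{\epsilon^2},$$
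where $d=\max\{1,\dim_{BE}(\epsilon/(2H))\}$ and $j=\lceil\log_2(24H\sqrt d/\epsilon)\rceil$.

**Relation to the regret bound of GOLF.** Suppose the BE dimension and the entropy $L$ grow logarithmically in the inverse scale. Then (1) gives regret $\tilde O(H\sqrt{dLK})$, which is the rate of Jin et al. (2021). Algorithm 2 does not need to know $d$.

## 6 Uniform-PAC Bounds for Bilinear Classes

### 6.1 The Problem

We now drop completeness and, following Du et al. (2021), fix the initial state. Each hypothesis $f\in\mathcal F$ specifies functions $Q_{f,h}$ with values in $[0,1]$. These define $V_{f,h}=\max_aQ_{f,h}(\cdot,a)$, a greedy policy $\pi_f$, and $v_f=V_{f,1}(s_1)$. Some $f^*\in\mathcal F$ has $Q_{f^*}=Q^*$.

We are given estimation policies $\pi_f^{\rm est}$ and discrepancies $D_h(o;f,g)\in[-B,B]$, where $B\ge1$. Let $\nu_{f,h}$ be the law of $o=(s_h,a_h,r_h,s_{h+1})$ when $\pi_f$ is followed before step $h$ and $a_h\sim\pi^{\rm est}_f(s_h)$. Put
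$$\mathcal E_h(f,g)=\mathbb E_{o\sim\nu_{f,h}}D_h(o;f,g).$$
The class is *on-policy* if $\pi_f^{\rm est}=\pi_f$.

**Assumption 6.1.** For a known $d\ge1$:

1. For all $f$ and $h$, we have $\mathcal E_h(f,f^*)=0$. For all $f$, we have $v_f-J(\pi_f)\le\sum_h|\mathcal E_h(f,f)|$.
2. Let $h\in[H]$ and $u\in(0,1]$. If $f_1,\dots,f_n$ satisfy $|\mathcal E_h(f_k,f_k)|>u$ and $\sum_{i<k}\mathcal E_h(f_i,f_k)^2\le u^2$ for all $k$, then $n\le d\log_2(2/u)$.

A bilinear class satisfies part 1 and has $|\mathcal E_h(f,g)|=|\langle X_h(f),W_h(g)-W_h(f^*)\rangle|$. Suppose these vectors lie in $\mathbb R^{d_0}$ and the product of their norm bounds is $R$. Then part 2 holds with $d=O(d_0\log(2+R))$, by the eluder dimension bound for linear functions (Russo and Van Roy, 2013).

The assumption also holds, without completeness, whenever $\dim_{BE}(u)\le d\log_2(2/u)$. In that case $D_h$ is the temporal-difference error of $g$, and the class is on-policy.

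In this section, $\mathcal N(\mathcal F,\alpha)$ refers to covers that approximate both $Q_g$ and $D_h(\cdot\,;\cdot,g)$ uniformly to within $\alpha$.

### 6.2 Algorithm

An elimination algorithm may try infinitely many hypotheses. If it tests each one with a fixed sample size, some test eventually errs. If the sample size grows with time, a bad policy that arrives late is played too often.

We avoid both problems by testing only when a *nonnegative* statistic calls for it. For a trajectory, define
$$\Gamma_g=\sum_{h=1}^H\big(V_{g,h}(s_h)-Q_{g,h}(s_h,a_h)\big)\in[0,H].$$
Telescoping gives the performance difference identity $\mathbb E_\pi\Gamma_{f^*}=\Delta(\pi)$ (Kakade and Langford, 2002). By Markov's inequality, this statistic rarely raises an alarm on a nearly optimal policy. We will show that the alarm probabilities are summable, even though $f^*$ is unknown.

Set
$$u_j=\epsilon_j/H,\qquad d_j=d\log_2(2/u_j),\qquad\rho_j=u_j/(2\sqrt{d_j}).$$
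Let $\mathcal G_j\subseteq\mathcal F$ be a smallest $(\rho_j/4)$-cover. Each pair $(j,g)$ with $g\in\mathcal G_j$ defines a *monitor* $\gamma_{j,g}=(\Gamma_g-\epsilon_j/2)_+$. Let $\mathcal K_j$ contain the monitors of scales $1,\dots,j$, so that $|\mathcal K_j|\le j|\mathcal G_j|$. Finally, set
$$Z_j=\frac{4H^2d_j\,j|\mathcal G_j|}{\epsilon_j},\qquad m_j=\Big\lceil\frac{8B^2}{\rho_j^2}\log\frac{16jH|\mathcal G_j|Z_j}{\delta_j}\Big\rceil.$$

> **Algorithm 3.** Start with $\mathcal C=\mathcal F$ and all monitors active. In each epoch, choose $f\in\mathcal C$ maximizing $v_f$, and run stages $j=1,2,\dots$:
>
> 1. **Screen.** Run $\pi_f$ for $m_j$ episodes. If every active monitor in $\mathcal K_j$ has empirical mean at most $6\epsilon_j$, go to stage $j+1$.
> 2. **Audit.** Run $\pi_f$ for $m_j$ fresh episodes, with mean return $\bar y$. If $v_f-\bar y\le2\epsilon_j$, the audit passes. In that case, permanently deactivate each monitor in $\mathcal K_j$ whose mean on these episodes exceeds $4\epsilon_j$, and go to stage $j+1$.
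> 3. **Eliminate.** For each $h$, draw $m_j$ fresh samples from $\nu_{f,h}$. Remove from $\mathcal C$ every $g$ whose empirical discrepancy satisfies $|\hat{\mathcal E}_h(f,g)|>\rho_j$ for some $h$. End the epoch.

For an on-policy class, step 3 is $m_j$ runs of $\pi_f$. Otherwise, for each $h$, we follow $\pi_f$ but substitute $\pi_f^{\rm est}$ at step $h$ with probability $\epsilon_j$. We repeat this stochastic Markov policy until $m_j$ substitutions have occurred.

### 6.3 Main Results

**Theorem 6.2.** Under Assumption 6.1, the following holds with probability at least $1-\delta$ for all $\epsilon\in(0,1)$. Let $j=\lceil\log_2(9/\epsilon)\rceil$ and $L=\log(2\mathcal N(\mathcal F,\rho_j/4)/\delta)$. For an on-policy class, Algorithm 3 uses deterministic policies and
$$N_\epsilon\le10Hd_jm_j=\tilde O\big(B^2H^3d^2L/\epsilon^2\big).$$
For a general class,
$$N_\epsilon\le8H^2d_jm_j/\epsilon_j=\tilde O\big(B^2H^4d^2L/\epsilon^3\big).$$

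**Optimality of the result.** The first bound matches the fixed-accuracy sample complexity of OLIVE in Jin et al. (2021). In the second, both the exponent and the use of randomization are necessary.

**Proposition 6.3.** For each $d\ge9$, there is a bilinear class with $H=B=1$, rank $d$, norm product at most $1$, and $2^d$ models and hypotheses, with the following property. Fix $a\ge0$ and $\kappa\ge2$. For all sufficiently large $d$, the uniform-PAC bound $N(\epsilon)=d^a\epsilon^{-\kappa}$ with $\delta=1/4$ is impossible with deterministic policies. If $\kappa<3$, it is also impossible with randomized policies.

By Theorem 6.2 and (1), these classes admit regret $\tilde O(\operatorname{poly}(d)K^{2/3})$. Theorem 4.4 therefore cannot hold with deterministic policies.

## 7 Proof Overview for General Model Classes

The episodes given to level $\ell$ form an initial segment of a valid run of its base learner or scheme. Indeed, an episode is assigned before its outcome is drawn, and an adversary who knows $M$ can simulate everything between two assignments. If no further assignment occurs, that adversary completes the run arbitrarily. Hence the guarantee of level $\ell$ holds with probability at least $1-\delta_\ell$.

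Let $\mathbb E_k$ condition on everything up to and including the choice of $\ell_k$, before the coin is tossed. Define the forecast errors
$$e_k=|J(z_k)-\hat J_k(z_k)|,\qquad\bar e_k=\mathbb E_ke_k.$$
We need two lemmas, proved in Appendix C. The first bounds the number of large forecast errors.

**Lemma 7.1.** For each $\ell$, with probability at least $1-2\delta_\ell$, each of the sets $\{k:e_k>\epsilon_\ell/2\}$ and $\{k:\bar e_k>\epsilon_\ell/2\}$ has at most $128L_\ell/\epsilon_\ell^2<n_\ell/2$ elements.

The second shows that dilution slows a level by only a constant factor.

**Lemma 7.2.** With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $\ell$. The conclusion of Lemma 7.1 holds, every certificate consulted is at least $J^*(x_k)$, and at most $13n_\ell$ episodes have $\ell_k=\ell$.

**Proof of Theorem 4.3.** Work on the event of Lemma 7.2, and consider an episode with $\ell_k=\ell$. By minimality of $\ell$,
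$$U^{\ell-1}-\hat J(p^{\ell-1})\le2\epsilon_{\ell-1}=4\epsilon_\ell.$$
If step 3 is reached, then $q_k(\hat J(p^{\ell-1})-\hat J(p^\ell))\le\epsilon_\ell$. Whether or not it is reached, we obtain $U^{\ell-1}-\mathbb E_k\hat J_k(z_k)\le5\epsilon_\ell$. Therefore
$$\Delta_k\le U^{\ell-1}-\mathbb E_kJ(z_k)\le5\epsilon_\ell+\bar e_k.$$
If $\ell_k>j$ and $\bar e_k\le\epsilon_j/2$, this is at most $3\epsilon_j\le\epsilon$. It follows that $N_\epsilon\le13\sum_{\ell\le j}n_\ell+n_j/2$.

For Algorithm 1′, Lemma 7.1 and the guarantees of all schemes hold together with probability at least $1-\delta$. Suppose level $\ell$ receives $n_\ell$ episodes. At least half of them have $v_{f_k}(x_k)-J(z_k)\le\epsilon_\ell$, and all have $v_{f_k}(x_k)-\hat J_k(z_k)>2\epsilon_\ell$. So at least half have $e_k>\epsilon_\ell$, contradicting Lemma 7.1.

Thus each level receives fewer than $n_\ell$ episodes, and $f_M$ stays in every set. If $\ell_k>j$ and $e_k\le\epsilon_j/2$, optimism gives $\Delta_k\le2\epsilon_j+\epsilon_j/2\le\epsilon$. Hence $N_\epsilon\le\sum_{\ell\le j}n_\ell+n_j/2$. ∎

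**Proof of Theorem 4.4.** Fix $\ell$ and let
$$m=\max\big\{n^*(\epsilon_\ell/2,\delta_\ell/2),\ \lceil129L_\ell/\epsilon_\ell^2\rceil\big\}.$$
We build a certified learner of length $n_\ell=2m$. For $m$ episodes, run the learner from the definition of $n^*$, with certificate $1$. Let $\bar p$ be the average of its proposals and $\bar y$ its mean return. For the next $m$ episodes, propose $\bar p$ with certificate $U=\bar y+3\epsilon_\ell/4$.

With probability at least $1-\delta_\ell/2$, the first half has regret at most $\epsilon_\ell m/2$, so $\Delta(\bar p)\le\epsilon_\ell/2$. By the Azuma–Hoeffding inequality, $|\bar y-J(\bar p)|\le\epsilon_\ell/4$ except with probability $2e^{-m\epsilon_\ell^2/8}\le\delta_\ell/2$. On both events,
$$J^*\le U\le J(\bar p)+\epsilon_\ell,$$
and the total regret is at most $\epsilon_\ell m$. This proves (C1)–(C3).

The first claim follows from Theorem 4.3, since $n^*$ is nonincreasing in both arguments, $L_\ell$ is increasing, and $\epsilon_j>\epsilon/6$. For the equivalence, the stated regret gives $n^*=\tilde O(C\epsilon^{-\kappa})$, while $L_j=\tilde O(d_K)$. Conversely, for $K>C$, apply (1) with $\epsilon=(C/K)^{1/\kappa}$. For $K\le C$, the regret bound is trivial. ∎

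## 8 Conclusion

With a fixed initial state and randomized policies, uniform-PAC learning costs no more than regret minimization, up to logarithms and an additive entropy term. For model-free learning, the rate $\epsilon^{-2}$ is attainable with deterministic policies under low BE dimension and in on-policy bilinear classes. General bilinear classes have optimal exponent $3$. We have not determined the best dependence on the entropy in Theorem 4.4, or on $d$ and $H$ in Theorem 6.2.

## Appendix A. Proof of Theorem 5.1

Let $\mu_{i,h}\in\mathcal D_h$ be the law of $z_{i,h}$ under $\pi_{f^i}$ started at $s_{i,1}$. For fixed $h$ and $\phi$, write $\phi_i=\phi(z_{i,h})$ and
$$\xi_i(g)=Y_{i,h}(g)-(\mathcal T_hg)(z_{i,h}).$$
For fixed $g$, given the past and $z_{i,h}$, this noise has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(\lambda\sum_i\phi_i\xi_i(g)-\lambda^2\sum_i\phi_i^2/2)$ is a supermartingale for every $\lambda$.

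Apply Ville's inequality with $\lambda=1$ and $\lambda=-1/2$, and apply Lemma 3.1. With probability at least $1-3\sum_j\delta_j\ge1-\delta$, the following hold for all $k$, $j$, $h$, $\phi\in\Phi_{j,h}$ and $g\in\mathcal G_{j,h+1}$, with sums over $i<k$:
$$\sum\phi_i\xi_i(Q^*_{h+1})\le\tfrac12\sum\phi_i^2+\beta_j,\tag{5}$$
$$\sum\phi_i\xi_i(g)\ge-\tfrac14\sum\phi_i^2-2\beta_j,\tag{6}$$
$$\sum\mathbb E_{\mu_{i,h}}\phi^2\le2\sum\phi_i^2+2\beta_j.\tag{7}$$

**Step 1: optimism.** By (5), $Q^*\in\mathcal C_k$ for every $k$. Put $b_{k,h}=|\mathbb E_{\mu_{k,h}}R_h^{f^k}|$, which is at most $1$ by completeness. Telescoping along $\pi_{f^k}$ gives
$$\Delta_k\le\max_af_1^k(s_{k,1},a)-J(s_{k,1},\pi_{f^k})\le\sum_hb_{k,h}.\tag{8}$$

**Step 2: past residuals.** Fix $f\in\mathcal C_k$, $h$ and $j$, and write $\alpha=\epsilon_j$. By completeness, there are cover elements $g,g',g''$ within $\alpha$ of $\mathcal T_hf_{h+1}$, $f_h$ and $f_{h+1}$, respectively. Let $\phi=\psi_{4\alpha}\circ(g-g')$. Then
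$$Y_{i,h}(f_{h+1})-f_h(z_{i,h})=\xi_i(g'')+(g-g')(z_{i,h})+\omega_i,\qquad|\omega_i|\le4\alpha.$$
The four errors in $\omega_i$ are $Y_{i,h}(f_{h+1})-Y_{i,h}(g'')$, $\mathcal T_hg''-\mathcal T_hf_{h+1}$, $\mathcal T_hf_{h+1}-g$ and $g'-f_h$.

The threshold $4\alpha$ ensures that $\phi_i\big((g-g')(z_{i,h})+\omega_i\big)\ge\phi_i^2$. So (4) and (6) give $\beta_j\ge\frac14\sum\phi_i^2-2\beta_j$, that is, $\sum\phi_i^2\le12\beta_j$. By (7), $\sum\mathbb E_{\mu_{i,h}}\phi^2\le26\beta_j$.

Also $|R_h^f|\le|\phi|+6\alpha$. Therefore, for every subset $I\subseteq[k-1]$,
$$\sum_{i\in I}\big(\mathbb E_{\mu_{i,h}}R^f_h\big)^2\le52\beta_j+72\epsilon_j^2|I|.\tag{9}$$
The discretization term depends on $|I|$ rather than on $k$.

**Step 3: counting.** Take $d$ and $j$ as in the theorem, and put $u=\epsilon/(2H)$, so that $\epsilon_j\le u/(12\sqrt d)$. Fix $h$, $v\in[u,1]$, and any $m$ episodes with $b_{k,h}>v$. Let $\Lambda=52\beta_j+72\epsilon_j^2m$.

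We use the bucket argument of Russo and Van Roy (2013), with $\lfloor\Lambda/v^2\rfloor+1$ buckets. In time order, place each of the $m$ episodes $k$ in a bucket whose current members $i$ satisfy $\sum_i(\mathbb E_{\mu_{i,h}}R_h^{f^k})^2\le v^2$. Such a bucket exists by (9). By Definition 3.2, each bucket has at most $d$ members. Hence
$$m\le d(1+\Lambda/v^2)\le d+52d\beta_j/v^2+m/2,$$
and so $m\le106d\beta_j/v^2$. Integrating over $v\in[u,1]$ gives
$$\sum_k(b_{k,h}-u)_+\le106d\beta_j/u.$$
By (8), $\Delta_k>\epsilon$ implies $\sum_h(b_{k,h}-u)_+>\epsilon/2$. Thus $N_\epsilon\le(2/\epsilon)\cdot106Hd\beta_j/u=424H^2d\beta_j/\epsilon^2$. ∎

## Appendix B. Proof of Theorem 6.2

Write $\mu_f(\gamma)$ for the mean of a monitor $\gamma$ under $\pi_f$. Let $\gamma_j^*$ be the scale-$j$ monitor of a cover element $g$ nearest to $f^*$. Since $|\Gamma_g-\Gamma_{f^*}|\le\epsilon_j/2$ and $\Gamma_{f^*}\ge0$, we have $\Gamma_{f^*}-\epsilon_j\le\gamma_j^*\le\Gamma_{f^*}$. Therefore
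$$\Delta(\pi_f)-\epsilon_j\le\mu_f(\gamma^*_j)\le\Delta(\pi_f).\tag{10}$$

Call a stage-$j$ screen *critical* if, at its start, some active $\gamma\in\mathcal K_j$ has $\mu_f(\gamma)>7\epsilon_j$. Critical screens, audits and elimination steps are the *tracked batches*. We require nothing of the other screens.

A stage-$j$ screen or audit is *accurate* if the empirical means of the return and of all monitors in $\mathcal K_j$ are within $\epsilon_j$ of their expectations. An elimination step is *accurate* if $|\hat{\mathcal E}_h(f,g)-\mathcal E_h(f,g)|\le\rho_j$ for all $h$ and $g$, and it takes at most $2Hm_j/\epsilon_j$ episodes.

For discrepancies, accuracy $\rho_j/2$ on $\mathcal G_j$ suffices. By a Chernoff bound, the duration requirement fails with probability at most $He^{-m_j/4}$. Hoeffding's inequality and a union bound then show that, given the past, a stage-$j$ tracked batch is inaccurate with probability at most
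$$4jH|\mathcal G_j|\exp\Big(-\frac{m_j\rho_j^2}{8B^2}\Big)\le\frac{\delta_j}{4Z_j}.\tag{11}$$
For the analysis, stop the process at the first inaccurate tracked batch, before the algorithm acts on it.

**Step 1: invariants.** The stopped process has four properties.

**(a)** *The hypothesis $f^*$ stays in $\mathcal C$.* This follows from $\mathcal E_h(f,f^*)=0$. Hence $v_f\ge J^*$ in every epoch.

**(b)** *No monitor $\gamma_i^*$ is deactivated.* A passed stage-$j$ audit implies $\Delta(\pi_f)\le v_f-J(\pi_f)\le3\epsilon_j$. By (10), the empirical mean of $\gamma_i^*$ is then at most $4\epsilon_j$ for each $i\le j$.

**(c)** *When an epoch moves from stage $j$ to stage $j+1$, every active $\gamma\in\mathcal K_j$ has $\mu_f(\gamma)\le7\epsilon_j$.* This is immediate if the screen was not critical. If it was critical, its accuracy forced an audit. That audit passed and deactivated every monitor in $\mathcal K_j$ with mean above $5\epsilon_j$. By (b) and (10), such an epoch also has $\Delta(\pi_f)\le8\epsilon_j$.

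**(d)** *At most $Hd_j$ epochs end at stage $j$.* A failed audit implies $v_f-J(\pi_f)>\epsilon_j$, so $|\mathcal E_h(f,f)|>u_j$ for some $h$. Suppose $\lfloor d_j\rfloor+1$ such epochs, with hypotheses $f_1,f_2,\dots$, share the same $h$. Each $f_k$ survived the earlier eliminations, so $|\mathcal E_h(f_i,f_k)|\le2\rho_j$ for $i<k$. Then $\sum_{i<k}\mathcal E_h(f_i,f_k)^2\le4\rho_j^2d_j=u_j^2$, contradicting Assumption 6.1.

**Step 2: the expected number of audits.** Fix $j$ and $\gamma\in\mathcal K_j$. Consider the stage-$j$ screens of the stopped process at whose start $\gamma$ is active. They belong to distinct epochs.

Each of them, except possibly a last one, belongs to an epoch that ends at some stage $i\ge j$ with $\gamma$ still active. If $i>j$, then (c) gives $\mu_f(\gamma)\le14\epsilon_i$. In all cases $\mu_f(\gamma)\le H$. By (d), the sum of $\mu_f(\gamma)$ over these screens is at most
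$$H+H^2d_j+14H\sum_{i>j}\epsilon_id_i\le23H^2d_j.$$
Here we used $d_i\le(i-j+1)d_j$, which gives $\sum_{i>j}\epsilon_id_i\le3\epsilon_jd_j$.

Monitors are nonnegative. By Markov's inequality, a stage-$j$ screen leads to an audit with conditional probability at most
$$\sum_{\gamma\in\mathcal K_j\text{ active}}\frac{\mu_f(\gamma)}{6\epsilon_j}.$$
The expected number of stage-$j$ audits in the stopped process is therefore at most $23H^2d_j|\mathcal K_j|/(6\epsilon_j)\le Z_j$.

**Step 3: the failure probability.** Every accurate critical screen is followed by an audit, and every elimination step follows an audit. So the expected number of stage-$j$ tracked batches is at most $3Z_j+1\le4Z_j$. Whether a batch is tracked is determined before it starts. By (11), the process is ever stopped with probability at most $\sum_j\delta_j\le\delta$.

**Step 4: counting.** Suppose the process is never stopped, and take $j$ as in the theorem, so that $9\epsilon_j\le\epsilon$. By (c), an epoch that gets past stage $j$ has $\Delta(\pi_f)\le8\epsilon_j$. Substitutions in its elimination step add less than $\epsilon_j$ to the gap. Such an epoch contributes nothing to $N_\epsilon$.

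Since $m_{i+1}\ge2m_i$, an epoch ending at stage $i$ spends at most $4m_i$ episodes on screens and audits. Its total length is at most $5m_i$ in the on-policy case, and at most $4Hm_i/\epsilon_i$ in general. Multiplying by $Hd_i$ and summing over $i\le j$ gives both bounds. ∎

## Appendix C. Proof of Lemmas in Section 7

### C.1 Proof of Lemma 7.1

The weights are positive. By (2), the update (3) preserves their sum, which is $1$.

Fix $\ell$, and let $g\in\mathcal G_\ell$ be within $\epsilon_\ell/8$ of $J$. Write $w_k=w_k(\ell,g)$ and $\phi_k=\psi_{\epsilon_\ell/8}(g(z_k)-\hat J_k(z_k))$. The choice of threshold gives
$$\phi_k\big(J(z_k)-\hat J_k(z_k)\big)\ge\phi_k^2,\qquad|\phi_k|\ge(e_k-\epsilon_\ell/4)_+.\tag{12}$$
Let $\zeta=\phi_k(y_k-\hat J_k(z_k))/4$. Then $|\zeta|\le|\phi_k|/4\le1/4$, so $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$. By (12),
$$\mathbb E\big[w_k/w_{k+1}\mid\text{past},z_k\big]\le1-\phi_k^2/4+\phi_k^2/8=1-\phi_k^2/8.$$
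It follows that both
$$\frac{w_1}{w_{k+1}}\exp\Big(\frac18\sum_{i\le k}\phi_i^2\Big)\qquad\text{and}\qquad\frac{w_1}{w_{k+1}}\exp\Big(\frac18\sum_{i\le k}\mathbb E_i\phi_i^2\Big)$$
are nonnegative supermartingales. Since $w_{k+1}\le1$, Ville's inequality shows that, with probability at least $1-2\delta_\ell$, both infinite sums are at most $8\log(1/(w_1\delta_\ell))=8L_\ell$.

By (12), $e_k>\epsilon_\ell/2$ implies $\phi_k^2>\epsilon_\ell^2/16$. By Jensen's inequality, $\bar e_k>\epsilon_\ell/2$ implies $\mathbb E_k\phi_k^2>\epsilon_\ell^2/16$. Both counts follow. ∎

### C.2 Proof of Lemma 7.2

For each $\ell$, define
$$X_k^\ell=\mathbf 1\{\text{episode }k\text{ is given to }\mathcal B_\ell\}\cdot\frac{2\epsilon_\ell+\Delta(x_k,p^\ell)}2\in[0,1].$$
Assume, for all $\ell$, the conclusion of Lemma 7.1, properties (C1)–(C3) for $\mathcal B_\ell$, and the first inequality of Lemma 3.1 for $X^\ell$ with $\eta=\delta_\ell$. This event has probability at least $1-4\sum_\ell\delta_\ell=1-\delta$.

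**No level uses up its length.** Every episode given to $\mathcal B_\ell$ has $U^\ell-\hat J(p^\ell)>2\epsilon_\ell$. If there were $n_\ell$ of them, (C3) would give $e_k>\epsilon_\ell$ for at least $n_\ell/2$, contradicting Lemma 7.1. Hence (C1) applies to every certificate consulted.

By (C2), $\sum_kX_k^\ell\le\frac32\epsilon_\ell n_\ell$. Lemma 3.1 then gives
$$\sum_k\mathbb E_kX_k^\ell\le3\epsilon_\ell n_\ell+2L_\ell.\tag{13}$$

**Each level has few episodes.** Consider an episode with $\ell_k=\ell\le k$. Let $e$ and $e'$ be the absolute forecast errors for $p^{\ell-1}$ and $p^\ell$. Since $q_k\le1/2$, we have $q_k(e+e')\le\bar e_k$. Since $J(x_k,p^{\ell-1})\le J^*(x_k)$,
$$\big(\hat J(p^{\ell-1})-\hat J(p^\ell)\big)_+\le\Delta(x_k,p^\ell)+e+e'.$$
The definition of $q_k$ now gives
$$\epsilon_\ell\le q_k\big(2\epsilon_\ell+\Delta(x_k,p^\ell)\big)+\bar e_k=2\,\mathbb E_kX_k^\ell+\bar e_k.$$
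So either $\bar e_k>\epsilon_\ell/2$ or $\mathbb E_kX_k^\ell\ge\epsilon_\ell/4$. The first case occurs fewer than $n_\ell/2$ times. By (13), the second occurs at most $12n_\ell+8L_\ell/\epsilon_\ell$ times. At most one further episode has $\ell_k=\ell=k+1$. Since $8L_\ell/\epsilon_\ell+1\le n_\ell/2$, the total is at most $13n_\ell$. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 Proof of Proposition 4.5

The contexts are $[d]$. A safe action always pays $1/2$. In model $M_i$, a risky action pays $\mathbf 1\{x=i\}$.

For the regret bound, play the risky action with probability $K^{-1/2}$ until it pays, and act optimally afterwards. Contexts other than $i$ contribute at most $\sqrt K/2$. With probability at least $1-\delta$, the model is identified within $1+\sqrt K\log(1/\delta)$ visits to context $i$, each costing at most $1/2$.

For the lower bound, present contexts $1,\dots,d$ in order, each $n$ times. Put $\theta=1/(4n)$. Run the learner in the null model, where the risky action always pays $0$, and let $q_k$ be its probability of the risky action.

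Call a context *bold* if one of its episodes has $q_k>\theta$. Call it *lucky* if the risky action is drawn in one of its episodes with $q_k\le\theta$. Each context is lucky with probability at most $n\theta=1/4$.

Couple the run in $M_i$ with the null run until the risky action is drawn at context $i$. The guarantee fails in $M_i$ in either of two cases:

- Context $i$ is neither bold nor lucky. Then all $n>N(1/5)$ of its episodes have gap at least $3/8$.
- More than $N(\theta/2)$ bold contexts precede $i$. Each contains an episode with gap above $\theta/2$.

Success thus requires $i$ to be lucky or among the first $\lfloor N(\theta/2)\rfloor+1$ bold contexts. Averaging over $i$ gives $3/4\le1/4+(N(\theta/2)+1)/d$. ∎

### D.2 Proof of Proposition 6.3

Let $\lambda=2^{-\sqrt d}\le1/8$ and $\eta=\lambda/d$. Models and hypotheses are indexed by $\theta\in\{\pm1\}^d$, and $Q_\theta$ is the mean reward function of $M_\theta$. There are two kinds of arms:

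- An ordinary arm $w\in\{\pm1\}^d$ pays $1/2+\eta\mathbf 1\{w=\theta\}$.
- A probe $i\in[d]$ pays a Bernoulli reward with mean $1/4+\lambda\theta_i$. Its gap is at least $1/8$.

Let $\pi^{\rm est}$ choose a uniform probe $i$, with reward $r$, and set $D(o;f,g)=f_i(1/4+\lambda g_i-r)$. Then
$$\mathcal E(f,g)=\eta\langle f,g-\theta\rangle,\qquad\mathcal E(f,f)\ge\eta\mathbf 1\{f\ne\theta\}=v_f-J(\pi_f).$$
This is a bilinear class with the stated parameters.

Suppose a learner attains $N(\epsilon)=d^a\epsilon^{-\kappa}$, and put $K=\lfloor N(\eta/3)\rfloor+1=2^{O(\sqrt d)}$. On its success event, some episode $k\le K$ has gap at most $\eta/3$, and hence $p_k(\theta)\ge2/3$.

With deterministic policies, success allows at most $N(1/9)=\operatorname{poly}(d)$ probes. With randomized policies, (1) shows that on the success event,
$$\sum_{k\le K}p_k(\text{probes})\le8\operatorname{Regret}(K)=O(d^a\eta^{1-\kappa}).$$
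By Lemma 3.1, the number of probes has the same order, except with probability $1/8$. So in the deterministic case, and in the randomized case with $\kappa<3$, the number of probes is bounded by some $P=o(\lambda^{-2})$ as $d\to\infty$.

Let $F_\theta$ be the event that some episode $k\le K$, preceded by at most $P$ probes, either has $p_k(\theta)\ge2/3$ or draws arm $\theta$. We have shown that $F_\theta$ has probability at least $5/8$ in $M_\theta$.

This probability is unchanged if we lower the reward of arm $\theta$ to $1/2$. Now also change every probe mean to $1/4$, obtaining a null model that does not depend on $\theta$. The event $F_\theta$ depends on at most $P$ probe rewards, each contributing $O(\lambda^2)$ to the KL divergence. By the chain rule and Pinsker's inequality, its probability changes by $o(1)$.

For large $d$, every $F_\theta$ therefore has probability at least $1/2$ in the null model. But at most $2K$ of these events occur in any one run. Hence $2^d\le4K=2^{O(\sqrt d)}$, a contradiction. ∎
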